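# The Carathéodory Bound $2^d$ Is Asymptotically Sharp, Even for Cutting Stock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be the set of integer points of a polytope in $\mathbb R^d$. Eisenbrand and Shmonin proved that every integer conic combination of $X$ can be rewritten with at most $2^d$ distinct points. They deduced that $2^d$ patterns suffice for an optimal solution of a cutting stock problem with $d$ item sizes. We show that both bounds are sharp up to a factor $1-o(1)$. In particular, there exist cutting stock problems whose unique optimal solution uses $(1-o(1))2^d$ patterns as $d\to\infty$. The published lower bounds were $2^{d-1}$ for general polytopes and $2^{\Omega(d)}$ for cutting stock.

**Keywords:** Carathéodory's Theorem; Integer Cone; Cutting Stock; Bin Packing; Space of Lattices

## 1 Introduction

A finite set $X\subset\mathbb Z^d$ is *closed under convex combinations* if $X=\operatorname{conv}(X)\cap\mathbb Z^d$. A *representation* of a vector $b$ is an equation $b=\sum_{x\in X}\lambda_x x$ with $\lambda_x\in\mathbb Z_{\ge0}$, and its *value* is $\sum_x\lambda_x$. The theorem of Eisenbrand and Shmonin [4, Theorem 2] says that, for such a set, any representation can be replaced by one of the same value with at most $2^d$ nonzero coefficients. The proof trades two points of equal parity for two copies of their midpoint.

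This suggests a question: what proportion of the $2^d$ parity classes can really be needed?

The planar case is misleading. There, three points always suffice, since lattice polygons have unimodular triangulations. Placing triangles in general position above the vertices of a $(d-2)$-dimensional cube gives examples that need $\frac34\cdot2^d$ points. No fourth point can be made necessary in any of these planes, so one might expect the answer $\frac34$. We show that the proportion tends to $1$.

Call a finite set $S\subset\mathbb R^d$ *rigid* if the only way to write $\sum_{x\in S}x$ as a sum of $|S|$ elements of $S$, repetitions allowed, is to use each element once. The first theorem treats general polytopes and comes with an error term.

**Theorem 1.** *For every $d\ge2$ there is a rigid set $X\subset\mathbb Z^d$, closed under convex combinations, with $|X|\ge(1-\frac25d^{-0.19})\,2^d$.*

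The second theorem shows that the same limit is reached by polytopes with only $d+1$ facets. Let $s(d)$ be the largest cardinality of a rigid set of the form $\Sigma\cap\mathbb Z^d$, where $\Sigma$ is a $d$-dimensional simplex with arbitrary real vertices.

**Theorem 2.** *One has $s(d)\ge3\cdot2^{d-2}$ for all $d\ge2$, and $s(d)/2^d\to1$ as $d\to\infty$.*

Our main application is Corollary 10. For every $d\ge2$ it gives a cutting stock problem with $d$ item sizes whose unique optimal solution uses $N_d$ patterns, where $N_d\ge3\cdot2^{d-2}$ and $N_d/2^d\to1$.

Theorem 2 and Corollary 10 are existence results, and we prove no rate of convergence for them. We also leave open whether exactly $2^d$ points can be needed for some $d\ge3$.

### Related work

Goemans and Rothvoss [6, Section 8] constructed polytopes for which $2^{d-1}$ points are needed. Jansen, Pirotton and Tutas [9] encoded such an example in a knapsack constraint with a constant factor more variables, and so obtained the lower bound $2^{\Omega(d)}$ for cutting stock. For two item sizes, three patterns suffice [11]. Exact optimality is essential in our result: Jansen, Ohnesorge and Pirotton [8] showed that $O(d)$ patterns suffice if one additional bin is allowed.

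Choi, Lam and Reznick [3] found polytopes with exactly $2^d$ integer points whose pairwise sums are distinct. Such sets need not be rigid, as their planar example, a triangle with its centroid, shows. We borrow their idea of placing two differently distorted sets in consecutive lattice hyperplanes. Our difficulty is to control the number of facets, and for this we use the mixing theorem of Howe and Moore [7]. That a simplex can contain exactly the integer points $\{0,1\}^d$ was shown by Kaibel and Weltge [10]. Our final passage to a knapsack constraint is a variant of the lattice approximation used for Frobenius numbers, see Aliev and Henk [1, Section 4].

## 2 Proofs of the theorems

An *exchange* on a finite set $S$ is a vector $z\in\mathbb Z^S$ with $z\ge-\mathbf 1$ and $\sum_x z_x=0$. There are finitely many exchanges, and $S$ is rigid if and only if $\sum_x z_xx\neq0$ for every nonzero exchange. In particular, rigidity is invariant under affine bijections. By the midpoint argument, a rigid set of dimension $d$ that is closed under convex combinations has at most $2^d$ points.

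To prove Theorem 1 we let the points depend on parameters. A *free family* of size $N$ in dimension $n$ consists of $N$ vectors of length $n$, whose entries are integer polynomials in finitely many parameters, such that:

- (a) for all integer values of the parameters, the vectors are distinct and form a set closed under convex combinations;
- (b) no nontrivial rational linear combination of the vectors is constant in the parameters.

We verify (a) by *splitting*. If an affine function with integer coefficients takes only two consecutive values on a set of integer points, then every integer point of the convex hull lies in the convex hull of one of the two level sets.

**Lemma 3.** *If there is a free family $Y$ of size $(1-\varepsilon)2^n$ in dimension $n\ge2$, then there is one of size $(1-\varepsilon)2^{n+1}$ in dimension $n+1$, and one of size $(1-\frac78\varepsilon)2^{2n+2}$ in dimension $2n+2$.*

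*Proof.* Every copy of $Y$ used below has its own parameters. For the first assertion, put one copy at height $0$ and one at height $1$.

For the second, use coordinates
$$(q,u,\xi,v,\zeta)\in\mathbb Z^2\times\mathbb Z^{n-1}\times\mathbb Z\times\mathbb Z^{n-1}\times\mathbb Z .$$
Let $C=\{0,1\}^{n-1}$ and introduce new parameters $\alpha_u,\gamma_v,\gamma'_v$ for $u,v\in C$. Take the following points.

| $q$ | for each | points |
|---|---|---|
| $(0,0)$ | $u,v\in C$ | $\zeta=2\gamma_v,\quad \xi=\alpha_u\zeta$ |
| $(2,0)$ | $u,v\in C$ | $\zeta=2\gamma'_v+1,\quad \xi=\alpha_u\zeta$ |
| $(1,0)$ | $v\in C,\ i\in\{0,1\}$ | $(u,\xi)$ in a copy of $Y$, $\ \zeta=\gamma_v+\gamma'_v+i$ |
| $(0,1)$ | $u\in C,\ i\in\{0,1\}$ | $(v,\zeta)$ in a copy of $Y$, $\ \xi=\alpha_u\zeta+i$ |
| $(1,1)$ | $u\in C,\ i\in\{0,1\}$ | $(v,\zeta)$ in a copy of $Y$, $\ \xi=\alpha_u\zeta+i$ |
| $(0,2)$ | $u\in C$ | $(v,\zeta)$ in a copy of $Y$, $\ \xi=\alpha_u\zeta+1$ |

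The points are distinct, and their number is $2^{2n-1}+7\cdot2^{n-1}|Y|=(1-\frac78\varepsilon)2^{2n+2}$.

The triangle with vertices $(0,0),(2,0),(0,2)$ has no interior integer point. It therefore suffices to check (a) for the points above each of its sides.

Above the side $q_2=0$, split by the coordinates of $v$. For fixed $v$, the function $\zeta-2\gamma_v-(\gamma'_v-\gamma_v)q_1$ takes the values $0,i,1$ for $q_1=0,1,2$. We can thus split by this function and then by $q_1$.

Above either of the other sides, split by the coordinates of $u$. For fixed $u$, the function $\xi-\alpha_u\zeta$ takes the values $0,i,1$ for $q_2=0,1,2$. We can thus split by this function and then by $q_2$.

A remaining piece from the last four rows is the graph of an integer affine map over a copy of $Y$, and so is closed under convex combinations. A piece from the first two rows splits into single points by the coordinates of $u$ and $v$. This proves (a).

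Now suppose that a linear combination of the points is constant. The parameters of a copy of $Y$ occur in no other points, so the coefficients on that copy vanish by (b) for $Y$. Only the first two rows remain. Their $\xi$-coordinates have the distinct leading monomials $\alpha_u\gamma_v$ and $\alpha_u\gamma'_v$. Hence their coefficients vanish too. $\square$

*Proof of Theorem 1.* The unimodular triangle $(t_1,t_2)+\{(0,0),(1,t_3),(t_4,1+t_3t_4)\}$ is a free family with $n=2$ and $\varepsilon=\frac14$. Choose $k\ge0$ with $2^{k+2}-2\le d<2^{k+3}-2$. Applying the second assertion of Lemma 3 $k$ times, and then the first as often as needed, gives a free family in dimension $d$ with $\varepsilon=\frac14(\frac78)^k$. Since $2^k>d/8$ and $\log_2\frac87>0.19$, we have
$$\varepsilon\le\tfrac14\left(\tfrac87\right)^3d^{-0.19}<\tfrac25d^{-0.19}.$$
By (b), each nonzero exchange $z$ gives a nonzero vector of polynomials $\sum_x z_xx$. There are finitely many of these, so some integer values of the parameters make all of them nonzero. The resulting set is rigid. $\square$

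To prove Theorem 2 we remove facets one at a time while raising the dimension. It is convenient to let the lattice vary as well. A *grid* is a translate of a full-rank lattice, and its determinant is that of the lattice. From now on all polytopes are full-dimensional.

A polytope $P\subset\mathbb R^d$ *carries* a set $S$ if $S=P\cap\Gamma$ for some grid $\Gamma$. Let $\nu(P)\le2^d$ be the largest size of a rigid set carried by $P$. This is an affine invariant, and it equals $s(d)$ for a simplex. By scaling a simplex, we can arrange that this maximum is attained by a grid of any prescribed determinant.

We will often use the following *stability* observation. Contracting $\Gamma$ slightly towards an interior point of $P$ replaces $P\cap\Gamma$ by its image and makes the grid miss the boundary of $P$. Once the grid misses the boundary, we have
$$\widetilde P\cap h\Gamma=h(P\cap\Gamma)$$
for every linear map $h$ close to the identity and every $\widetilde P$ obtained by slightly perturbing the inequalities of $P$. Indeed, $h^{-1}\widetilde P$ then lies in a small neighborhood of $P$ and contains the finitely many interior grid points. We write $P_T\to P$ if the coefficients of the inequalities of $P_T$ converge to those of $P$ as $T\to\infty$.

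A *stack* of two polytopes in $\mathbb R^d$ is a polyhedron in $\mathbb R^d\times\mathbb R$, with last coordinate $\varphi$, whose sections at $\varphi=0$ and $\varphi=1$ are these polytopes and whose sections at $\varphi=-1$ and $\varphi=2$ are empty. A stack has no recession direction, so it is a polytope.

We need the following consequence of the Howe–Moore theorem [7], see also [2, Chapter III].

> Let $d\ge2$, let $L,L'\subset\mathbb R^d$ be lattices of equal determinant, and let $H$ be a neighborhood of the identity in $\mathrm{SL}_d(\mathbb R)$. For every $g\in\mathrm{SL}_d(\mathbb R)$ of sufficiently large norm there are $h,h'\in H$ with $hL=gh'L'$.

This holds because $\mathrm{SL}_d(\mathbb R)$ acts in a mixing way on $\mathrm{SL}_d(\mathbb R)/\mathrm{SL}_d(\mathbb Z)$, where nonempty open sets have positive measure.

**Lemma 4.** *Let $P,P'\subset\mathbb R^d$ be polytopes, $d\ge2$, and let $\Gamma,\Gamma'$ be grids of equal determinant such that $S=P\cap\Gamma$ and $S'=P'\cap\Gamma'$ are rigid. Let $P_T\to P$. Let $g_T$ be diagonal matrices of determinant $1$ whose $j$-th diagonal entry, for some fixed $j$, tends to infinity in absolute value. Let $\delta>0$.*

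*Then, for all large $T$, every stack of $P_T$ and a translate of $g_TP'$ carries a rigid set with $|S|$ points at level $0$ and $|S'|$ points at level $1$. The points at level $0$ arise by moving each point of $S$ by at most $\delta$.*

*Proof.* Contract both grids slightly, by the same factor, so that they miss the boundaries. Let $Z$ and $Z'$ be the finite sets of vectors $\sum_x z_xx$ given by exchanges on $S$ and $S'$. After a small rotation of $\Gamma'$, every nonzero vector of $Z'$ has a nonzero $j$-th coordinate.

Fix a small neighborhood $H$ of the identity. For large $T$ there are $h,h'\in H$ such that $h\Gamma$ and $g_Th'\Gamma'$ are translates of the same lattice. For any vector $v$, there is then a grid in $\mathbb R^d\times\mathbb Z$ whose levels $0$ and $1$ are $h\Gamma$ and $g_Th'\Gamma'+v$. By stability, a stack of $P_T$ and $g_TP'+v$ meets this grid in
$$\big(hS\times\{0\}\big)\cup\big((g_Th'S'+v)\times\{1\}\big).$$

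Consider an exchange $z$ on this set with $\sum_x z_xx=0$. The last coordinate shows that $z$ restricts to an exchange on each level. Hence $hu+g_Th'u'=0$ for the corresponding $u\in Z$ and $u'\in Z'$. The vector $hu$ is bounded independently of $T$. If $u'\ne0$, the $j$-th coordinate of $h'u'$ is bounded away from zero, which is impossible for large $T$. So $u=u'=0$, and the rigidity of $S$ and $S'$ gives $z=0$. $\square$

Let $U\subseteq\mathbb R^c$ be a polyhedron, $\sigma$ an affine function and $k\ge0$. If
$$W=\{(w,x)\in\mathbb R^c\times\mathbb R^k\mid w\in U,\ x\ge0,\ \mathbf 1^Tx\le\sigma(w)\}\tag{1}$$
is a polytope, we call it, and any affinely equivalent polytope, a *$k$-wedge over $U$*. For $c=0$ it is a simplex. We call $U$ *wide* if its recession cone has interior points.

**Lemma 5.** *Let $W$ be a $k$-wedge over $U\subseteq\mathbb R^c$.*

*(i) If $k\ge2$, there is a $(k+1)$-wedge $Q$ over the same $U$ with $\nu(Q)\ge2\nu(W)$.*

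*(ii) If $U$ is wide and $c\ge3$, there is a $(k+1)$-wedge $Q$ over a wide polyhedron in $\mathbb R^c$ with $\nu(Q)\ge2\nu(W)$.*

*Proof.* Let $W$ be as in (1). Suppose that $W_1=\{w\in U,\ x\ge0,\ t^Tx\le\sigma_1(w)\}$, with $t>0$, is a second wedge over $U$. For large $M$,
$$Q=\{w\in U,\ \ x\ge0,\ \ \mathbf 1^Tx\le\sigma(w)+M\varphi,\ \ t^Tx\le\sigma_1(w)+M(1-\varphi)\}$$
is a stack of $W$ and $W_1$. Its levels $-1$ and $2$ are empty because $\sigma$ and $\sigma_1$ are bounded above on $U$. Replace the coordinate $\varphi$ by $y=\sigma(w)+M\varphi-\mathbf 1^Tx$. The last two inequalities become
$$y\ge0,\qquad(t+\mathbf 1)^Tx+y\le\sigma(w)+\sigma_1(w)+M .$$
Rescaling $x$ shows that $Q$ is a $(k+1)$-wedge over $U$. In both parts we apply Lemma 4 with $P_T=P=P'=W$.

For (i), let $g_T$ multiply $x_1$ by $T$ and divide $x_2$ by $T$, and take $W_1=g_TW$.

For (ii), choose coordinates on $\mathbb R^c$ in which $e_1$ and $e_3$ are interior points of the recession cone of $U$. Let $g_T$ multiply $w_1$ by $-T$ and $w_2$ by $-1/T$. Then $W_1=g_TW+Re_1$ is a wedge over $U_1=g_TU+Re_1$, whose recession cone contains $-e_1$ and $e_3$ in its interior. For large $R$, the projection of $W_1$ to $\mathbb R^c$ lies in $U$, and that of $W$ lies in $U_1$. Thus $W$ and $W_1$ are both wedges over $U\cap U_1$. This polyhedron is wide, since $e_3$ is interior to its recession cone. $\square$

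The next lemma turns a wedge into a simplex.

**Lemma 6.** *Let $W$ be a $k$-wedge over a polytope $U\subset\mathbb R^c$ defined by $c+m$ inequalities, where $c\ge1$ and $k\ge m\ge1$. Put $d=c+k$. Then*
$$s(d+m)\ge\nu(W)+s(d)+s(d+1)+\dots+s(d+m-1).$$

*Proof.* We construct a polytope $Q\subset\mathbb R^{d+1}$ with $\nu(Q)\ge\nu(W)+s(d)$. For $m=1$ it will be a simplex. For $m\ge2$ it will be a $(k-1)$-wedge over a polytope in $\mathbb R^{c+2}$ defined by $(c+2)+(m-1)$ inequalities. The lemma then follows by induction on $m$.

Let $W$ be as in (1), and translate so that $U=\{w\mid Aw\le\mathbf 1\}$. By stability we may assume that any $c$ rows of $A$ are linearly independent. Since $U$ is bounded, the cone $\{\mu\ge0\mid\mu^TA=0\}$ has dimension $m$. Its extreme rays have distinct supports, each of size $c+1$.

Choose an extreme ray $\mu$, with support $I$. If $m=1$, put $p=e_i$ for some $i\in I$. If $m\ge2$, choose a second extreme ray $\mu'$, with support $I'$, and put $p=e_i-e_j$ with $i\in I\setminus I'$ and $j\in I'\setminus I$. Then $\mu^Tp>0$, and $\mu'^Tp<0$ when $m\ge2$.

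Write $\tau=\mathbf 1^Tx$. For $\varepsilon>0$ and any vector $r$, consider the system
$$x\ge0,\qquad(Aw+\varepsilon\tau p)_l\le r_l\quad(l\in I).\tag{2}$$
Multiplying by $\mu$ gives $\varepsilon\tau\,\mu^Tp\le\mu^Tr$. Hence (2) is infeasible if $r<0$. Its solution set is always bounded, since $x$ is bounded and the rows in $I$ positively span $\mathbb R^c$.

For $\varepsilon=1$ and $r=\kappa\mathbf 1$ with $\kappa>0$, the $d+1$ inequalities (2) therefore define a simplex $\Sigma$. Choose $\kappa$ so that $\nu(\Sigma)$ and $\nu(W)$ are attained by grids of equal determinant. Adding the rows outside $I$ as redundant inequalities, write $\Sigma=\{x\ge0,\ Aw+\tau p\le\bar r\}$.

Let $g_T(w,x)=(T^{-k}w,T^cx)$ and $\varepsilon=T^{-d}$. Then
$$g_T\Sigma=\{x\ge0,\ Aw+\varepsilon\tau p\le T^{-k}\bar r\},$$
and the polytopes $W_T=\{x\ge0,\ Aw+\varepsilon\tau p\le\mathbf 1,\ \tau\le\sigma(w)\}$ satisfy $W_T\to W$. Choose first $T$ and then $M$ large, and define $Q$ by $x\ge0$ and
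$$Aw+\varepsilon\tau p\le(1-\varphi)\mathbf 1+\varphi\,T^{-k}\bar r,\qquad\tau\le\sigma(w)+M\varphi.\tag{3}$$
The levels $0$ and $1$ of $Q$ are $W_T$ and $g_T\Sigma$. Level $2$ is empty because $2T^{-k}\bar r-\mathbf 1<0$. At level $-1$, system (2) confines $(w,x)$ to a bounded set independent of $M$, so the last inequality of (3) fails. Thus $Q$ is a stack, and Lemma 4 gives $\nu(Q)\ge\nu(W)+s(d)$.

If $m=1$, then $Q$ is defined by $d+2$ inequalities and is a simplex.

If $m\ge2$, regard $\tau$ as an independent variable. The $c+m+1$ inequalities (3) then define a polyhedron $\widehat U\subset\mathbb R^{c+2}$ in the variables $(w,\tau,\varphi)$. At each level, multiplication by $\mu$ and $\mu'$ bounds $\tau$ from above and below, and then $w$ is bounded too. These bounds do not involve $M$, so level $-1$ is empty for large $M$. At level $2$ they give both $\tau<0$ and $\tau>0$. Hence $\widehat U$ is a polytope. Eliminating $x_k$, we obtain
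$$Q=\{(w,\tau,\varphi)\in\widehat U,\ \ x_1,\dots,x_{k-1}\ge0,\ \ x_1+\dots+x_{k-1}\le\tau\},$$
which is a $(k-1)$-wedge over $\widehat U$. $\square$

*Proof of Theorem 2.* Clearly $s(2)\ge3$, and Lemma 5(i) with $c=0$ gives $s(d+1)\ge2s(d)$ for $d\ge2$. This proves the first assertion and shows that $s(d)/2^d$ has a limit $\rho\le1$.

We claim that every $0$-wedge $W$ over a wide polyhedron in $\mathbb R^c$, $c\ge3$, satisfies
$$\nu(W)\le\rho\,2^c.\tag{4}$$
Two applications of Lemma 5(ii) give a $2$-wedge. Adding the inequality $\sigma(w)\ge0$ to its base leaves the wedge unchanged and makes the base a polytope $U$, defined by $c+m$ inequalities, say. Lemma 5(i) now gives, for every $k\ge2$, a $k$-wedge over this same $U$ with $\nu\ge2^k\nu(W)$. Apply Lemma 6, divide by $2^{c+k}$ and let $k\to\infty$ with $m$ fixed. The result is
$$2^m\rho\ge2^{-c}\nu(W)+(2^m-1)\rho,$$
which is (4).

Let $X\subset\mathbb Z^d$ be the set of Theorem 1, translated into the nonnegative orthant. Since $|X|>2^{d-1}$, its convex hull $P=\{x\mid Ax\le r\}$ is full-dimensional. Apply Lemma 4 with $P_T=P$, a suitably scaled simplex $P'=\{x\ge0,\ \mathbf 1^Tx\le\kappa\}$ and $g_T=\operatorname{diag}(T,1,\dots,1,1/T)$. Write $g_TP'=\{x\ge0,\ t^Tx\le1\}$. For large $M$,
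$$Q=\{x\ge0,\quad Ax\le r+M\varphi\mathbf 1,\quad t^Tx\le1+M(1-\varphi)\}$$
is a stack of $P$ and $g_TP'$, so $\nu(Q)\ge|X|+s(d)$.

Omitting the last inequality leaves a wide polyhedron, since $(x,1)$ is a recession direction for all small $x\ge0$. So $Q$ is a $0$-wedge over a wide polyhedron, and (4) gives $|X|+s(d)\le\rho\,2^{d+1}$. Dividing by $2^d$ and letting $d\to\infty$ yields $1+\rho\le2\rho$. Hence $\rho=1$. $\square$

## 3 Applications

### Integer cones

The bound $2^d$ remains asymptotically sharp if the value of a representation is allowed to change.

**Corollary 7.** *For every $d\ge2$ there are a set $X\subset\mathbb Z^d$, closed under convex combinations, and a vector $b$ such that $|X|\ge(1-\frac25d^{-0.19})2^d$ and $b$ has exactly one representation, which uses every point of $X$.*

*Proof.* Translate the set of Theorem 1 so that its first coordinates lie in an interval $[R,R+m]$ with $R>m|X|$, and let $b=\sum_{x\in X}x$. The first coordinate forces every representation of $b$ to have value $|X|$. The assertion follows from rigidity. $\square$

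### Cutting stock

A cutting stock problem is given by item sizes $a\in\mathbb Z^d_{>0}$, demands $b\in\mathbb Z^d_{>0}$ and a capacity $\beta\in\mathbb Z_{>0}$. A *pattern* is a vector $x\in\mathbb Z^d_{\ge0}$ whose *waste* $\beta-a^Tx$ is nonnegative. The task is to find a representation of $b$ by patterns that has minimum value [5].

The patterns of small waste lie in a thin slab along one facet of the knapsack simplex, and this slab is nearly a prism. We therefore first transfer Theorem 2 to the prisms
$$\Pi_d=\{x\in\mathbb R^d\mid x\ge0,\ \ x_1+\dots+x_{d-1}\le1,\ \ x_d\le1\}.$$
Put $N_d=3+\sum_{j=2}^{d-1}s(j)$. By Theorem 2, $N_d\ge3\cdot2^{d-2}$ and $N_d/2^d\to1$.

**Lemma 8.** *For every $d\ge2$, the prism $\Pi_d$ carries a rigid set $S$ with $|S|=N_d$ and $\sum_{x\in S}x_d<1$.*

*Proof.* For $d=2$ take the lattice generated by $(1,0)$ and $(\frac12,\frac23)$.

For the step from $d$ to $d+1$, apply Lemma 4 with $P=\Pi_d$ and
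$$P_T=\{x\ge0,\ \ x_1+\dots+x_{d-1}-x_d/T\le1,\ \ x_d\le1\}.$$
Take a suitably scaled simplex $P'=\{x\ge0,\ \mathbf 1^Tx\le\kappa\}$ and $g_T=\operatorname{diag}(T,1,\dots,1,1/T)$. Write $g_TP'=\{x\ge0,\ t^Tx\le1\}$ and note that $x_d\le\kappa/T$ on this simplex.

Choose first $T$ and then $M$ large, and put $M'=Tt_dM$. The inequalities $x\ge0$, $x_d\le1$ and
$$x_1+\dots+x_{d-1}-x_d/T\le1+M\varphi,\qquad t^Tx\le1+M'(1-\varphi)\tag{5}$$
define a stack $Q$ of $P_T$ and $g_TP'$. It carries a rigid set with $N_d+s(d)=N_{d+1}$ points. The sum of their coordinates $x_d$ exceeds that of $S$ by at most $N_d\delta+s(d)\kappa/T$. It is therefore less than $1$ for small $\delta$ and large $T$.

Let $y$ and $y'$ be the slacks of the two inequalities (5). The choice of $M'$ gives the identity
$$\frac yM+\frac{y'}{M'}+\sum_{i<d}\Big(\frac1M+\frac{t_i}{M'}\Big)x_i=1+\frac1M+\frac1{M'},$$
in which neither $\varphi$ nor $x_d$ appears. In the coordinates $(x_1,\dots,x_{d-1},y,x_d)$, with the first $d$ of them rescaled, $Q$ is thus $\Pi_{d+1}$. $\square$

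Next we tilt the sides of a prism so that they become the coordinate hyperplanes of the integer lattice.

**Lemma 9.** *Let $d\ge2$, let $B\in\mathbb Z^{d\times d}$ have rank $d-1$ and satisfy $\mathbf 1^TB=0$, and let $u\in\mathbb Q^d$ lie outside the row space of $B$. Then there is an integer matrix $E$ such that, for all large integers $T$, the matrix $TB+E$ is unimodular and $-u^T(TB+E)^{-1}>0$.*

*Proof.* By the Smith normal form, $B=GDG'$ with $G,G'$ unimodular and $D$ diagonal with last entry zero. Let $C$ be the permutation matrix of a $d$-cycle, with one nonzero entry multiplied by a sign to be chosen, and put $E=GCG'$. Only the identity and the $d$-cycle can contribute to $\det(TD+C)$, and the identity contributes zero. Hence $\eta=\det(TB+E)$ equals $\pm1$, does not depend on $T$, and has whichever sign we choose.

The adjugate of $B$ has the form $v\mathbf 1^T$, where $v$ spans the kernel of $B$. By assumption $u^Tv\ne0$. As $T\to\infty$,
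$$-T^{1-d}\,u^T(TB+E)^{-1}=-\eta\,u^T\operatorname{adj}(B+E/T)\ \longrightarrow\ -\eta\,(u^Tv)\,\mathbf 1^T .$$
Choose $\eta$ so that this limit is positive. $\square$

**Corollary 10.** *For every $d\ge2$ there is a cutting stock problem with $d$ distinct item sizes that has a unique optimal solution, and this solution uses $N_d$ distinct patterns. Here $N_d\ge3\cdot2^{d-2}$, and $N_d=(1-o(1))2^d$ as $d\to\infty$.*

*Proof.* Take the set $S$ of Lemma 8. Contract its grid slightly so that it misses the boundary of the prism, and choose affine coordinates $z$ in which the grid is $\mathbb Z^d$. By stability, we may perturb the affine functions $x_1(z),\dots,x_d(z)$ so that they have rational coefficients.

Put $f(z)=x_d(z)=u^Tz+u_0$. Multiply the $d$ functions $x_1,\dots,x_{d-1},\,1-x_1-\dots-x_{d-1}$ by a common denominator and write the result as $Bz+r$, with $B$ and $r$ integral. Then
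$$S=\{z\in\mathbb Z^d\mid Bz+r\ge0,\ 0\le f(z)\le1\},\qquad\sum_{z\in S}f(z)<1,$$
and the points of $S$ satisfy all the defining inequalities strictly.

Lemma 9 applies to $B$ and $u$. For large integers $T$, the map $F(z)=(TB+E)z+Tr$ is thus an affine bijection of $\mathbb Z^d$, and
$$f(z)=\beta-a^TF(z)$$
with rational $a>0$ and rational $\beta$. Since $F(z)/T$ converges coefficientwise to $Bz+r$, stability shows that for large $T$
$$F(S)=\{x\in\mathbb Z^d_{\ge0}\mid0\le\beta-a^Tx\le1\},$$
and that all vectors in $F(S)$ are strictly positive. In particular $0<a_i\le\beta$ for all $i$. So the rigid set $F(S)$ consists exactly of the patterns of waste at most $1$.

Let $b=\sum_{x\in F(S)}x$. Consider any solution of value at most $N_d$, and add copies of the zero pattern until its value is $N_d$. Its total waste is
$$N_d\beta-a^Tb=\sum_{z\in S}f(z)<1 .$$
Hence all its patterns lie in $F(S)$, and no zero pattern was added. By rigidity it uses every element of $F(S)$ exactly once. This is therefore the unique optimal solution.

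If $a_i=a_j$ for some $i\ne j$, then $F(S)$ would contain $x\pm(e_i-e_j)$ along with $x$, contrary to rigidity. So the sizes are distinct. Multiplying $a$ and $\beta$ by a common denominator makes the data integral without changing the patterns. $\square$

Together with [4, Corollary 6], this shows that the worst-case number of patterns needed for $d$ item sizes is $(1-o(1))2^d$.

## References

[1] I. Aliev and M. Henk. Integer knapsacks: average behavior of the Frobenius numbers. *Mathematics of Operations Research*, 34(3):698–705, 2009.

[2] M. B. Bekka and M. Mayer. *Ergodic Theory and Topological Dynamics of Group Actions on Homogeneous Spaces*. Cambridge University Press, 2000.

[3] M. D. Choi, T. Y. Lam, and B. Reznick. Lattice polytopes with distinct pair-sums. *Discrete & Computational Geometry*, 27:65–72, 2002.

[4] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

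[5] P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. *Operations Research*, 9:849–859, 1961.

[6] M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *Journal of the ACM*, 67(6), Article 38, 2020.

[7] R. E. Howe and C. C. Moore. Asymptotic properties of unitary representations. *Journal of Functional Analysis*, 32:72–96, 1979.

[8] K. Jansen, F. Ohnesorge, and L. Pirotton. Linear configuration support for additive-one bin packing. arXiv:2612.07749, 2026.

[9] K. Jansen, L. Pirotton, and M. Tutas. The support of bin packing is exponential. In *ESA 2025*, LIPIcs 351, Article 48, 2025. See also arXiv:2512.02758, with F. Ohnesorge.

[10] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[11] S. T. McCormick, S. R. Smallwood, and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research*, 26(1):31–49, 2001.
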